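# The Limits of Two-Point Estimators: Tight Bounds for Escaping Saddle Points along Fresh Gaussian Directions in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Tang and Li (2023) showed that perturbed descent with a two-point gradient estimator reaches an $\epsilon$-second order stationary point after $\tilde O(d/\epsilon^{2.5})$ function evaluations. We determine how far this can be improved by methods that, like theirs, move along the $m$ Gaussian directions they have just probed. The step lengths may depend arbitrarily on the observed values and on the past.

Let $L$ and $\rho$ be the Lipschitz constants of the gradient and Hessian, and let $\Delta$ be the initial gap. Suppose that $\epsilon$ is small and $d/m$ exceeds a fixed power of $L\Delta/\epsilon^2$. We construct one function on which every such method with smoothing radii at most $(m/d)^{1/4}\sqrt{\epsilon/\rho}$ needs $\Omega(dL\Delta\epsilon^{-2}\log^2(d/m))$ evaluations. For arbitrary radii, a convex function forces $\Omega(dL\Delta\epsilon^{-2})$.

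Conversely, the plain two-point method, with a polynomially small radius and **no added perturbation**, needs only $\tilde O(d/\epsilon^2)$ evaluations from any non-critical starting point. When also $m\le\sqrt d$ and $\log d\le L/\sqrt{\rho\epsilon}$, our upper bound matches the first lower bound up to an absolute constant.

## 1 Introduction

A two-point method draws a random direction, compares two function values along it, and takes a step on the same line (Nesterov & Spokoiny, 2017). It can update its iterate long before a full gradient could be measured. Ren et al. (2023) proved that such a method escapes saddle points efficiently if an isotropic perturbation is added at every step. Their algorithm, ZOPGD, finds an $\epsilon$-second order stationary point with $\tilde O(d/\epsilon^{2.5})$ evaluations.

Methods that measure whole gradients have better guarantees: $\tilde O(d/\epsilon^2)$ without momentum (Flokas et al., 2019; Zhang et al., 2022), and $\tilde O(d/\epsilon^{1.75})$ with it (Zhang & Gu, 2023). The gap could come from the analysis, from the tuning of the step size and perturbation, or from the two-point update itself. This leads to the following question.

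> **With the best possible choice of step lengths and perturbations, how many evaluations does the two-point update need to reach a second order stationary point?**

**Our Contribution.** We answer this up to an absolute constant in a high-dimensional regime. The answer is $\Theta(dL\Delta\epsilon^{-2}\log^2 d)$, under the conditions on dimension, batch size and smoothing radius in Corollary 1.

i) The lower bound (Theorem 1) covers every rule for choosing step lengths, even one designed with full knowledge of the objective. So in this regime no tuning reaches the exponent $1.75$, and no tuning makes the cost linear in $d$. The hard function has a long ridge of approximate saddle points whose unstable direction keeps changing.

ii) The upper bound (Theorem 2) improves $\epsilon^{-2.5}$ to $\epsilon^{-2}$ in every dimension and for every batch size $m\le d$. It holds with the perturbation switched off, provided that the initial gradient is nonzero and the smoothing radius is polynomially small. The estimator's own noise, which is the main obstacle in the analysis of Ren et al., suffices for escape.

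| Method | Evaluations per iteration | Total evaluations |
|---|---|---|
| Flokas et al. (2019); Zhang et al. (2022) | $\Theta(d)$ | $\tilde O(d/\epsilon^2)$ |
| Zhang & Gu (2023), with momentum | $\Theta(d)$ | $\tilde O(d/\epsilon^{1.75})$ |
| Ren et al. (2023) | $2m$ | $\tilde O(d/\epsilon^{2.5})$ |
| Algorithm 1, non-critical start (Theorem 2) | $2m$ | $\tilde O(d/\epsilon^2)$ |
| Best fresh-direction method$^\dagger$ | $2m$ | $\Theta(d\log^2 d/\epsilon^2)$ |

*Table 1. Cost of reaching an $\epsilon$-second order stationary point. $^\dagger$Under the conditions of Corollary 1.*

*Related Work.* Appendix A discusses earlier results and the ideas we borrow.

## 2 Problem Setup

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $f(x_0)-\inf f\le\Delta$. Function values are exact.

**Definition 1.** A point $x$ is an *$(\epsilon,\psi)$-second order stationary point* if $\|\nabla f(x)\|<\epsilon$ and $\lambda_{\min}(\nabla^2f(x))>-\psi$. For $\psi=\sqrt{\rho\epsilon}$ we call it an *$\epsilon$-second order stationary point*.

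**Definition 2 (Fresh-direction method).** At iteration $t$, a *fresh-direction method* with batch size $m$ does the following.

1. It chooses a radius $u_t>0$ as a function of the past.
2. It draws independent $Z_{t,1},\dots,Z_{t,m}\sim N(0,I)$ and evaluates the $2m$ values $f(x_t\pm u_tZ_{t,i})$.
3. It chooses $\beta_t\in\mathbb R^m$ as a function of these values and the past, and sets $x_{t+1}=x_t+\sum_i\beta_{t,i}Z_{t,i}$.

The past includes all earlier directions and an independent random seed. The rules are arbitrary measurable functions and may depend on $f$.

ZOPGD with batch size $m$ is such a method with batch size $m+1$, where the extra direction supplies the perturbation. This remains true for adaptive step sizes and perturbation radii. The class also contains Gaussian forward differences, the three-point method with Gaussian directions (Bergou et al., 2020), and the isotropic $(1+1)$ evolution strategy. It excludes momentum and covariance adaptation.

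**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$\kappa:=\frac{L}{\sqrt{\rho\epsilon}}\ge C,\qquad K:=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\ge C,\qquad \frac dm\ge\Big(\frac{L\Delta}{\epsilon^2}\Big)^{100}.$$

*(a) There is a pair $(f,x_0)$ satisfying Assumption 1 such that, for every fresh-direction method with radii $u_t\le(m/d)^{1/4}\sqrt{\epsilon/\rho}$, with probability at least $0.9$ no iterate $x_t$ with*
$$t\le c\,\frac{dL\Delta}{m\epsilon^2}\log^2\frac dm$$
*is an $\epsilon$-second order stationary point.*

*(b) There is a pair $(f,x_0)$ satisfying Assumption 1, with $f$ convex, such that for every fresh-direction method, with probability at least $0.9$, $\|\nabla f(x_t)\|\ge\epsilon$ for all $t\le c\,dL\Delta/(m\epsilon^2)$.*

The matching algorithm is ZOPGD with perturbation radius zero.

> **Algorithm 1: Two-point descent without perturbation**
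>
> For $t=0,1,\dots$, draw independent $Z_{t,1},\dots,Z_{t,m}\sim N(0,I)$ and set
> $$x_{t+1}=x_t-\frac\eta m\sum_{i=1}^m\frac{f(x_t+uZ_{t,i})-f(x_t-uZ_{t,i})}{2u}Z_{t,i}.$$

**Theorem 2 (Upper bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 1 holds and $\nabla f(x_0)\ne0$. Let $1\le m\le d$, $0<\psi\le L$, $\epsilon>0$, $\delta\in(0,1)$ and $T\in\mathbb N$. Choose*
$$P\ge C+d+T+\frac1\delta+\frac L\psi+\frac{\psi^2}{\rho\|\nabla f(x_0)\|},\qquad \iota=\log P,$$
*and run Algorithm 1 with*
$$\eta=\frac{c\,m}{(d+\iota)(L+\psi\iota)},\qquad 0<u\le P^{-30}\frac\psi\rho .$$
*Then, with probability at least $1-\delta$, all but at most*
$$\frac{C\Delta}{\eta}\Big(\frac1{\epsilon^2}+\frac{\rho^2\iota^2}{\psi^4}\Big)$$
*of the iterates $x_0,\dots,x_{T-1}$ are $(\epsilon,\psi)$-second order stationary points.*

For $\psi=\sqrt{\rho\epsilon}$, half of the iterates are therefore $\epsilon$-second order stationary after $\tilde O(dL\Delta/\epsilon^2)$ evaluations. The initial gradient enters this count only through the logarithm $\iota$.

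**Corollary 1 (Tight complexity).** *Under the conditions of Theorem 1, suppose also that $m\le\sqrt d$ and $\log d\le\kappa$. Among the methods of Theorem 1(a), the least number of evaluations that suffices to visit an $\epsilon$-second order stationary point with probability $2/3$, for every pair satisfying Assumption 1, is*
$$\Theta\Big(\frac{dL\Delta}{\epsilon^2}\log^2d\Big).$$
*It is attained by one small random step followed by Algorithm 1.*

**Remark 1.** Fix $L,\rho,\Delta,m$ and let $\epsilon\to0$. Corollary 1 then covers all dimensions from a polynomial in $1/\epsilon$ up to $\exp(\Theta(\epsilon^{-1/2}))$. We have not optimized the exponents $100$ and $30$. In particular, Theorem 2 asks for a much smaller radius than Ren et al. do. Their radius is well inside the range of Theorem 1(a).

**Remark 2.** A function is $(\epsilon,\psi,\sqrt{\rho\epsilon})$-strict saddle if each of its $(\epsilon,\psi)$-second order stationary points is $\epsilon$-second order stationary. In the bound of Ren et al., this property saves a factor of up to $\epsilon^{-1/2}$. If it holds with $\psi=\sqrt{\rho\epsilon\iota}$, and $\iota\le\min\{d,L/\psi\}$, then Theorem 2 gives $O(dL\Delta/\epsilon^2)$ evaluations. Convex functions are strict saddle, so Theorem 1(b) matches this under its conditions. Where these bounds and Corollary 1 all apply, the true saving is $\Theta(\log^2d)$.

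**Comparison to gradient-based methods.** Gradient descent without perturbation can take exponential time to escape saddle points (Du et al., 2017). Theorem 2 shows that replacing the gradient by its two-point estimate removes this failure. For perturbed gradient descent, the bound of Jin et al. (2017) has four logarithmic factors. Corollary 1 has two, and both are necessary.

**Comparison to existing zeroth-order methods.** Some restriction on the algorithm is unavoidable in Theorem 1, since momentum achieves $\tilde O(d/\epsilon^{1.75})$. Theorem 1 thus gives a polynomial separation between fresh-direction methods and general zeroth-order methods.

## 3 Proof strategy and key challenges

### 3.1 Keeping every method on a ridge

**Challenge.** A step-length rule may take long steps, move uphill, or extract curvature information from the sum of its two values. We cannot assume descent or any stability condition.

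**High-level proof outline.** We add two high-dimensional quadratics, one stiff and one nearly flat, to a function $h$ of four variables.

**(i)** Given the two observed values, the expected direction in the four variables is almost parallel to $\nabla h$ (Lemma 4). Every method therefore follows the gradient flow of $h$, forwards or backwards, up to noise.

**(ii)** A method that reaches a small gradient must end near the minima of both quadratics. The stiff one limits the flow time to $O(1/(dL))$ per evaluation. The flat one forces the accumulated noise to be polynomially small in $m/d$ (Proposition 1).

**(iii)** The function $h$ has a ridge of slope $v$, along which three transverse directions take turns being unstable. Expansion and contraction cancel over a period, so noise is amplified by only $e^{O(1/v)}$ (Lemma 5). We can thus take $v\asymp1/\log(d/m)$. Descending by $\Delta$ then takes flow time of order $\Delta/v^2$, which gives both logarithms.

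### 3.2 Escaping saddle points without perturbation

**Challenge.** Ren et al. show that the difference of two coupled runs stays close to its noiseless counterpart. This requires a step size proportional to the negative curvature, which costs the factor $\epsilon^{-1/2}$. At our step size, the noise can dominate that difference. The noise also vanishes with the gradient, so it is not obvious that it can start an escape.

**High-level proof outline.** **(i)** The law of a two-point step barely changes under a small translation (Lemma 3). This yields many coupled runs separated along a direction of negative curvature.

**(ii)** A run that makes little progress stays near a short path (Lemma 7).

**(iii)** For the difference of two such runs, we track the Rayleigh quotient of $\arctan(-\nabla^2f)$. The drift of this bounded quantity absorbs the noise, and the difference grows exponentially (Lemma 9). So, with high probability, at most one of the coupled runs is stuck.

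**(iv)** We start the coupling at the last time the gradient was not tiny.

## 4 Conclusion

In the regime of Corollary 1, fresh-direction methods need $\Theta(dL\Delta\epsilon^{-2}\log^2d)$ evaluations, and a constant step size attains this. Repeated perturbations and adaptive step lengths gain at most a constant factor there. We do not know whether the factor $\log^2d$ persists for larger radii, or what the tight bound is when $d/m$ is small.

## A Related Work

**Lower bounds.** Without a bound on the Hessian's Lipschitz constant, $\Omega(dL\Delta/\epsilon^2)$ exact values are necessary in high dimension. See Peng et al. (2026), who prove this for deterministic methods and report a concurrent result of Xia and Yuan for randomized ones. Such a bound cannot hold for all algorithms under Assumption 1. Simchowitz et al. (2017) prove that eigenvector approximation, a strict saddle problem, needs $\Omega(\log d)$ matrix-vector products.

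**Isotropic search.** Ill-conditioning is known to limit the progress of isotropic steps. Jägersküpper (2006) proves this for the $(1+1)$ evolution strategy, and Golovin et al. (2020) bound the gain of a single isotropic sample. Song et al. (2026) study step-size thresholds for the stability of two-point methods. Our stiff quadratic uses the same effect, but our argument covers whole non-monotone trajectories. Lucchi et al. (2021) study the difficulty of finding negative curvature by simple random search.

**Saddle point escape.** Coupled runs and the improve-or-localize principle come from Jin et al. (2017; 2018), and Ren et al. (2023) adapted them to two-point estimators. Daneshmand et al. (2018) escape using intrinsic gradient noise, assuming a uniform lower bound on its size along negative curvature. Two-point noise need not satisfy such a bound. Chen et al. (2025) prove almost-sure avoidance of strict saddles for unperturbed random coordinate descent.

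**Other borrowed ideas.** Contracting a coordinate before it becomes unstable is the mechanism in the example of Du et al. (2017). The balance between contraction and expansion is familiar from delayed loss of stability (Neishtadt, 1987). Lemma 4 is a conditional form of Gaussian integration by parts (Stein, 1981). Lemma 9 builds on the classical monotonicity of the Rayleigh quotient under power iteration.

## B Proof Roadmap

Appendix C collects probabilistic tools. Appendix D analyzes the hard functions, Appendix E analyzes Algorithm 1, and Appendix F deduces the main results. Appendices D and E are independent, and each has its own rescaling and local notation.

**Notations.** Write $g_t=\nabla f(x_t)$. Let $Z_t$ be the $d\times m$ matrix of directions, and let $S_t=Z_tZ_t^\top/m$. Let $\mathcal F_t$ be the past before $Z_t$ is drawn. The letter $C$ denotes an absolute constant whose value may vary.

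## C Concentration inequalities

**Lemma 1** (Davidson & Szarek, 2001, Theorem II.13). *For an $n\times m$ standard Gaussian matrix with $m\le n$, and any $s>0$, each of the events $\sigma_{\min}<\sqrt n-\sqrt m-s$ and $\sigma_{\max}>\sqrt n+\sqrt m+s$ has probability at most $e^{-s^2/2}$.*

**Lemma 2.** *Let $\lambda,s>0$, and let $p_t,q_t$ be $\mathcal F_t$-measurable vectors with $\lambda\|p_t\|\|q_t\|\le m/4$. With probability at least $1-e^{-s}$, for all $t$,*
$$\sum_{j<t}p_j^\top(S_j-I)q_j\le\frac{2\lambda}m\sum_{j<t}\|p_j\|^2\|q_j\|^2+\frac s\lambda .$$

*Proof.* Diagonalizing $(pq^\top+qp^\top)/2$ gives $p^\top(ZZ^\top-I)q=\sum_k\nu_k(N_k^2-1)$. Here the $N_k$ are independent standard normals and $\sum_k\nu_k^2\le\|p\|^2\|q\|^2$. Since $\mathbb Ee^{x(N_k^2-1)}\le e^{2x^2}$ for $|x|\le1/4$,
$$\mathbb E\big[e^{\lambda p_t^\top(S_t-I)q_t}\mid\mathcal F_t\big]\le e^{2\lambda^2\|p_t\|^2\|q_t\|^2/m}.$$
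Apply the maximal inequality for nonnegative supermartingales. ∎

**Lemma 3.** *Let $G=ZZ^\top g$, where $Z\sim N(0,I_d)$ and $\|g\|=1$. If $\|b\|\le s\le1/4$, the laws of $G$ and $G+b$ are within total variation distance $C\sqrt d\,s^{1/4}$.*

*Proof.* Take $g$ to be the first basis vector and write $b=(b_1,b')$. The first coordinate $U$ of $G$ is $\chi^2_1$. Its density is decreasing on $(0,\infty)$, so shifting it by $b_1$ costs $\mathbb P(U\le|b_1|)\le\sqrt s$ in total variation. Also $\mathbb P(U<\sqrt s)\le s^{1/4}$.

Given that the first coordinate equals $x\ge\sqrt s$, the remaining coordinates of $G$ and $G+b$ have laws $N(0,xI)$ and $N(b',(x-b_1)I)$. Their relative entropy is at most $C(ds^2/x^2+s^2/x)\le Cds$. Apply Pinsker's inequality and add the three contributions. ∎

## D Slow progress along a ridge

### D.1 The hard functions

Write $x=(w,y,z)$, where $w=(s,p_1,p_2,p_3)\in\mathbb R^4$ and the dimensions of $y$ and $z$ are $n=\lceil(d-4)/2\rceil$ and $\lfloor(d-4)/2\rfloor$. Superscripts $w,y,z$ denote the corresponding blocks of a direction.

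Fix a smooth convex function $\Phi$ that equals $-s$ for $s\le0$ and is constant for $s\ge1$. Let $\Lambda=(d/m)^{1/50}$ and
$$f(x)=h(w)+\frac L2\|y\|^2+\frac1{2\Lambda}\|z\|^2 .$$
With $\ell=\Delta/(2v)$, the two choices of $h$ are
$$\begin{aligned}
\text{(a)}\quad h(w)&=v\,\Phi(s-\ell)+3\sum_{j=1}^3\cos\Big(s+\frac{2\pi j}3\Big)(1-\cos p_j), & v&=\frac3{\log\Lambda},\\
\text{(b)}\quad h(w)&=\Phi(s-\ell), & v&=1 .
\end{aligned}$$
The starting point has $w_0=0$, $z_0=0$ and $\|y_0\|=1/L$.

These formulas are in rescaled units. Let $\rho_0\ge1$ be an absolute constant bounding the norms of the first three derivatives of $h$, for all $v\le1$ and all $\ell$. We measure length in units of $\rho_0\sqrt{\epsilon/\rho}$ and curvature in units of $\sqrt{\rho\epsilon}$. The parameters become
$$\rho=\rho_0,\qquad\epsilon=1/\rho_0\le1,\qquad\sqrt{\rho\epsilon}=1,\qquad L=\kappa,\qquad\Delta=K/\rho_0^2 .$$

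The conditions of Theorem 1 give $\Lambda\ge(L\Delta)^2$, and let us take $L,\Delta,\Lambda$ larger than any absolute constant. The radius condition in part (a) gives $u_t^2\le\Lambda^{-25}$. Assumption 1 holds, because $L\ge\rho_0$ and $f(x_0)-\inf f\le\Delta/2+20$.

### D.2 What two values reveal about a direction

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the $2m$ values at iteration $t$, and put $\bar Z_t=\mathbb E[Z_t\mid\mathcal G_t]$. Since $m<n$, almost surely $y_t\ne0$ for all $t$. Let $\hat y_t,\hat z_t$ be the unit vectors along $y_t,z_t$, with a fixed choice if $z_t=0$.

For each direction $Z=Z_{t,i}$ define
$$A=\langle\hat y_t,Z^y\rangle,\qquad Q=\|Z^y\|^2-A^2,\qquad\omega=\frac{n-3}Q,$$
$$\Xi_{t,i}=\big(1+|A|+\|Z^w\|+|\langle\hat z_t,Z^z\rangle|\big)^3\big(1+\sqrt d\,|1-\omega|\big).$$
Given $\mathcal F_t$, the variable $Q$ is $\chi^2_{n-1}$ and is independent of $A,Z^w,Z^z$. We have $\mathbb E(Q-n+3)^8\le Cn^4$ and $\mathbb EQ^{-8}\le Cn^{-8}$, so Cauchy–Schwarz gives $\mathbb E\,\Xi_{t,i}^4\le C$. Set
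$$\zeta_t^2=\sum_i\Xi_{t,i}^2,\qquad\xi_t^2=\mathbb E[\zeta_t^2\mid\mathcal G_t],\qquad b_t=\frac{\|\beta_t\|\xi_t}{L\|y_t\|},\qquad b_t'=\frac{\|\beta_t\|\xi_t}{\sqrt d}.$$

**Lemma 4.** *There is a $\mathcal G_t$-measurable scalar $\alpha_t$ with $|\alpha_t|\le b_t$ such that*
$$\|\bar Z_t^w\beta_t-\alpha_t\nabla h(w_t)\|\le\rho_0u_t^2b_t+b_t'. \tag{1}$$
*Moreover,*
$$\|\bar Z_t^w\beta_t\|\le b_t\sup\|\nabla h\|+b_t',\qquad|\langle\hat z_t,\bar Z_t^z\beta_t\rangle|\le\frac{b_t\|z_t\|}\Lambda+b_t'. \tag{2}$$

*Proof.* Condition on $\mathcal F_t$ and drop the index $t$. The directions are independent, so we may treat each separately. Put $V=(Z^w,Z^z)$ and $\sigma=L\|y\|$. Observing the two values is equivalent to observing
$$D_1=\frac{f(x+uZ)-f(x-uZ)}{2u}=\sigma A+H_1(V),$$
$$D_2=\frac{f(x+uZ)+f(x-uZ)-2f(x)}{u^2}=L(A^2+Q)+H_2(V),$$
where $H_1,H_2$ are the same difference quotients for $h(w)+\|z\|^2/(2\Lambda)$.

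For fixed $V$, the map $(A,Q)\mapsto(D_1,D_2)$ is injective with constant Jacobian. So the density of $(V,D_1,D_2)$ is proportional to
$$\exp\Big(-\frac{\|V\|^2+A^2+Q}2\Big)Q_+^{(n-3)/2},\qquad A=\frac{D_1-H_1(V)}\sigma,\quad Q=\frac{D_2-H_2(V)}L-A^2 .$$
This function is $C^1$ in $V$, and both it and its gradient have Gaussian decay. Its gradient in $V$ therefore integrates to zero. Writing this out gives
$$\mathbb E[V\mid D_1,D_2]=\mathbb E\Big[\frac{\omega A}\sigma\nabla H_1(V)+\frac{1-\omega}{2L}\nabla H_2(V)\,\Big|\,D_1,D_2\Big].$$

The $z$-blocks of $\nabla H_1$ and $\nabla H_2$ are $z/\Lambda$ and $2Z^z/\Lambda$. The $w$-block of $\nabla H_2$ has norm at most $2L\|Z^w\|$. The $w$-block of $\nabla H_1$ is the average of $\nabla h(w\pm uZ^w)$. It has norm at most $\sup\|\nabla h\|$ and lies within $\rho_0u^2\|Z^w\|^2$ of $\nabla h(w)$.

Take $\alpha=\sigma^{-1}\sum_i\beta_i\,\mathbb E[\omega_iA_i\mid\mathcal G]$. The quantities $|\omega A|$, $|\omega A|\|Z^w\|^2$, $\sqrt d|1-\omega|\|Z^w\|$ and $\sqrt d|1-\omega||\langle\hat z,Z^z\rangle|$ are all at most $\Xi$. Each claim now follows by summing over $i$ and applying Cauchy–Schwarz. ∎

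### D.3 Every successful method follows the gradient flow

**Proposition 1.** *There is an absolute constant $C_*\ge1$ with the following property. Let $1\le B\le\Lambda$, $T=\lfloor Bd/m\rfloor$ and $\tau=C_*B/L$. For any fresh-direction method, with probability at least $0.9$, every time $t^*\le T$ with $\|g_{t^*}\|<1$ satisfies both statements below.*

*(i) If all radii satisfy $u_t^2\le\Lambda^{-25}$, there are real numbers $\alpha_j$ with $|\alpha_j|\le\Lambda^{-12}$ and $\sum_{j<t^*}|\alpha_j|\le\tau$ such that*
$$\Big\|w_t-\sum_{j<t}\alpha_j\nabla h(w_j)\Big\|\le\Lambda^{-9}\qquad\text{for all }t\le t^*.$$

*(ii) For arbitrary radii, $\|w_{t^*}\|\le\tau\sup\|\nabla h\|+1$.*

*Proof.* Jensen's inequality gives $\mathbb E\xi_t^4\le\mathbb E\zeta_t^4\le Cm^2$. So with probability at least $0.99$, $\sum_{t<T}(\xi_t^4+\zeta_t^4)\le Cm^2T$. Combine this with $T\le\Lambda^{51}\le d^2$ and Lemma 1. With probability at least $0.98$, for all $t<T$,
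$$\sum_{j<T}(\xi_j^2+\zeta_j^2)\le CBd,\qquad\xi_t,\zeta_t\le\Lambda^{-12}\sqrt d,\qquad\sigma_{\min}(Z_t^y),\,\sigma_{\min}(Z_t^z)\ge\frac{\sqrt d}2. \tag{3}$$
We work on this event. Two further events, neither depending on $t^*$, will be excluded below.

**Step 1: the stiff block limits the flow time.** Put
$$\varrho_t^2=\|z_t\|^2+\Lambda^2,\qquad\theta_t=\frac{\sqrt d\,\|\beta_t\|}{\|y_t\|},\qquad\vartheta_t=\frac{\sqrt d\,\|\beta_t\|}{\varrho_t}.$$
Expanding $\|y_t+Z_t^y\beta_t\|^2$ and using (3),
$$\frac{\|y_{t+1}\|^2}{\|y_t\|^2}\ge1-\frac{2\theta_t\zeta_t}{\sqrt d}+\frac{\theta_t^2}4\ge\Big(1+\frac{\theta_t^2}8\Big)\Big(1-\frac{8\zeta_t^2}d\Big).$$
The same computation applies to $\varrho_t$. Hence
$$\log\frac{\|y_{t+1}\|^2}{\|y_t\|^2}\ge\log\Big(1+\frac{\theta_t^2}8\Big)-\frac{16\zeta_t^2}d,\qquad\log\frac{\varrho_{t+1}^2}{\varrho_t^2}\ge\log\Big(1+\frac{\vartheta_t^2}8\Big)-\frac{16\zeta_t^2}d. \tag{4}$$

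If $\|g_{t^*}\|<1$, then $\|y_{t^*}\|\le\|y_0\|$ and $\varrho_{t^*}^2\le2\Lambda^2=2\varrho_0^2$. Summing (4) gives an absolute constant $C_1$ with
$$\sum_{t<t^*}\min\{1,\theta_t^2+\vartheta_t^2\}\le C_1B .$$

Call a step $t<T$ *short* if
$$\theta_t^2+\vartheta_t^2\le1,\qquad\xi_t\le\Lambda^{-12}\sqrt d,\qquad\sum_{j\le t}\min\{1,\theta_j^2+\vartheta_j^2\}\le C_1B,$$
and *long* otherwise. Being short is $\mathcal G_t$-measurable. At most $C_1B$ steps before $t^*$ are long, and $\sum_{\rm short}(\theta_t^2+\vartheta_t^2)\le C_1B$ always holds.

Since $b_t=\theta_t\xi_t/(L\sqrt d)$, short steps have $b_t\le\Lambda^{-12}$. Cauchy–Schwarz and (3) give
$$\sum_{\rm short}b_t\le\frac{C_*B}L=\tau,\qquad\sum_{\rm short}\vartheta_t\xi_t\le CB\sqrt d. \tag{5}$$
This defines $C_*$.

**Step 2: the flat block limits the noise.** Let $X_t=2\langle z_t,Z_t^z\beta_t\rangle/\varrho_t^2$. By (2), on short steps,
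$$|\mathbb E[X_t\mid\mathcal G_t]|\le\frac{2b_t}\Lambda+\frac{2\vartheta_t\xi_t}d,\qquad\mathbb E[X_t^2\mid\mathcal G_t]\le4\Lambda^{-24}\vartheta_t^2 .$$
By (5), the absolute conditional means sum to at most $C$. The centered sum over short steps is a martingale with second moment at most $CB\Lambda^{-24}$. By Doob's inequality it stays in $[-1,1]$ with probability at least $0.99$. On this event, the sum of $X_t$ over the short steps of any interval is at least $-C$.

On a short step, $\vartheta_t\le1$ and $|X_t|\le2\vartheta_t\zeta_t/\sqrt d\le\vartheta_t/10$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log\frac{\varrho_{t+1}^2}{\varrho_t^2}\ge\log\Big(1+X_t+\frac{\vartheta_t^2}4\Big)\ge X_t+\frac{\vartheta_t^2}8 .$$
On long steps we use (4), losing at most $16C_1B\Lambda^{-24}$ in total. Therefore, for every $t_1\le t^*$,
$$\log\frac{2\Lambda^2}{\varrho_{t_1}^2}\ge\sum_{t_1\le t<t^*}\log\Big(1+\frac{\vartheta_t^2}8\Big)-C .$$
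This gives $\varrho_{t_1}\le C\Lambda$. Taking $t_1=0$, it also gives $\sum_{t<t^*}\vartheta_t^2\le8\prod_{t<t^*}(1+\vartheta_t^2/8)\le C$. So, for an absolute constant $C_2$,
$$\sum_{t<t^*}\|\beta_t\|^2\le C_2\Lambda^2/d. \tag{6}$$

**Step 3: the motion of $w$.** We split the increments $w_{t+1}-w_t=Z_t^w\beta_t$ into three parts.

- By (3) and (6), the long steps before $t^*$ contribute at most $\sum_{\rm long}\|\beta_t\|\zeta_t\le C\sqrt B\,\Lambda^{-11}\le\Lambda^{-10}$.
- Sum $(Z_t^w-\bar Z_t^w)\beta_t$ over the short steps with $\sum_{j\le t}\|\beta_j\|^2\le C_2\Lambda^2/d$. By (6), these include all short steps before $t^*$. Each term has conditional second moment at most $\|\beta_t\|^2\xi_t^2$, so this martingale has second moment at most $C_2\Lambda^{-22}$. With probability at least $0.99$, its norm never exceeds $\Lambda^{-10}$.
- What remains is $\bar Z_t^w\beta_t$ on short steps. For its error terms, (3) and (6) give $\sum_{t<t^*}b_t'\le C\Lambda\sqrt{B/d}\le\Lambda^{-10}$.

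Statement (ii) now follows from (2) and (5). For (i), take $\alpha_t$ from Lemma 4 on short steps and $\alpha_t=0$ on long steps. By (1), the additional error is at most $\rho_0\Lambda^{-25}\tau\le\Lambda^{-10}$. The total failure probability is at most $0.04$. ∎

### D.4 The flow stays on the ridge

**Lemma 5.** *Take $h$ as in case (a). Suppose that the conclusion of Proposition 1(i) holds with $\tau\le\min\{\Lambda,\ell/(4v)\}$. Then $\lambda_{\min}(\nabla^2f(x_{t^*}))<-1$.*

*Proof.* For $k=1,2,3$ define
$$I_k(w)=p_k\exp\Big(\frac3v\sin\Big(s+\frac{2\pi k}3\Big)\Big).$$
The exponential lies in $[\Lambda^{-1},\Lambda]$. For $\|p\|\le1$, the first two derivatives of $I_k$ have norm at most $C\Lambda/v^2\le\Lambda^2$. If also $s\le\ell$, then
$$\partial_sh=-v+O(\|p\|^2),\qquad\partial_{p_k}h=3\cos(s+2\pi k/3)\sin p_k .$$
The terms of $\langle\nabla I_k,\nabla h\rangle$ that are linear in $p_k$ cancel, which leaves
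$$|\langle\nabla I_k,\nabla h\rangle|\le C\Lambda\|p\|^3/v\le\Lambda^2\|p\|^3. \tag{7}$$

Let $\bar w_t=(\bar s_t,\bar p_t)=\sum_{j<t}\alpha_j\nabla h(w_j)$, so that $\|w_t-\bar w_t\|\le\Lambda^{-9}$. We prove by induction that $\|\bar p_t\|\le\Lambda^{-3}$ for $t\le t^*$.

Suppose this holds at all times $j<t$. Then $|\partial_sh(w_j)|\le v+C\Lambda^{-6}\le2v$, and so $|\bar s_j|\le2v\tau\le\ell/2$. Taylor's theorem at $\bar w_j$ and (7) give
$$|I_k(\bar w_{j+1})-I_k(\bar w_j)|\le C\Lambda^2|\alpha_j|\big(\|\bar p_j\|^3+\|w_j-\bar w_j\|+|\alpha_j|\big)\le C\Lambda^{-7}|\alpha_j| .$$
Since $I_k(0)=0$, we get $|I_k(\bar w_t)|\le C\Lambda^{-6}$. Hence $\|\bar p_t\|\le C\Lambda^{-5}\le\Lambda^{-3}$, which closes the induction.

At time $t^*$, all $|p_k|$ are therefore at most $1/2$. For every $s$, some $k$ has $\cos(s+2\pi k/3)\le-1/2$. For that $k$, $\partial_{p_k}^2f\le-\frac32\cos\frac12<-1$. ∎

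## E Escaping saddle points without perturbation

### E.1 Key quantities and notation

Measure length in units of $\psi/\rho$ and curvature in units of $\psi$. Then $\rho=\psi=1$, $1\le L\le P$ and $\|g_0\|\ge1/P$.

Let $a>0$ be a small absolute constant. In this appendix the constants $C$ do not depend on $a$, and $P$ is large in terms of $a$. With $c=a^2$ in Theorem 2, set
$$\bar L=\frac{L+\iota}a,\qquad\eta=\frac{am}{(d+\iota)\bar L},\qquad n=\Big\lceil\frac{210\,\iota}\eta\Big\rceil,\qquad F=\frac{a^2}\iota .$$
We will use
$$\frac{\iota}{\bar L}\le a,\qquad\eta\bar L\le a,\qquad\frac{\iota\eta\bar L}m\le a,\qquad\frac m\eta\le P^3,\qquad T+n+1\le P^3 .$$

Call step $t$ *regular* if $m\|S_t\|\le80(d+\iota)$. By Lemma 1, this fails with probability at most $P^{-20}$. A central difference is within $u^2\|Z\|^3/6$ of the directional derivative, and $\|Z_{t,i}\|^2\le m\|S_t\|$. So on a regular step,
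$$x_{t+1}=x_t-\eta S_tg_t+e_t,\qquad\|e_t\|\le\eta P^{-50},\qquad\eta\|S_t\|\le80a/\bar L. \tag{8}$$
We also use $\|S_tq\|^2\le\|S_t\|\,q^\top S_tq$ repeatedly.

### E.2 Function decrease

**Lemma 6.** *With probability at least $1-P^{-10}$, all steps $t\le T+n$ are regular and $\sum_{t\le T+n}\eta\|g_t\|^2\le10\Delta$.*

*Proof.* Suppose that all these steps are regular. Smoothness and (8) give
$$f(x_{t+1})\le f(x_t)-\frac\eta2g_t^\top S_tg_t+\|g_t\|\|e_t\|+L\|e_t\|^2 .$$
Recall that $\|g_t\|^2\le2L(f(x_t)-\inf f)$. In particular $\Delta\ge P^{-3}/2$. As long as $\|g_t\|^2\le4L\Delta$, the terms involving $e_t$ sum to at most $\Delta$. By induction, $f(x_t)-\inf f\le2\Delta$ and $\|g_t\|^2\le4L\Delta$ throughout, and $\sum_t\eta g_t^\top S_tg_t\le4\Delta$.

Apply Lemma 2 with $p_t=-\eta g_t$ and $q_t=g_t$, both replaced by zero if $\|g_t\|^2>4L\Delta$. Take $\lambda=m/(16\eta L\Delta)$ and $s=20\iota$. This gives
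$$\sum_t\eta\|g_t\|^2\le4\Delta+\frac12\sum_t\eta\|g_t\|^2+\Delta .$$
A union bound finishes the proof. ∎

### E.3 Improve or Localize

In the rest of this appendix, $x_0$ is an arbitrary point. Call a run from $x_0$ *stuck* if steps $0,\dots,n$ are regular and $\sum_{t=0}^n\eta\|g_t\|^2\le F$. Define its *drift path* by $\bar x_t=x_0-\eta\sum_{j<t}g_j$. By Cauchy–Schwarz, the drift path of a stuck run has length
$$\sum_{t=0}^n\eta\|g_t\|\le\sqrt{(n+1)\eta F}\le Ca. \tag{9}$$

**Lemma 7.** *Outside an event of probability $2P^{-20}$, a stuck run satisfies $\|x_t-\bar x_t\|\le2\sqrt F$ for all $t\le n+1$.*

*Proof.* Replace $g_t$ by zero whenever $\sum_{j\le t}\eta\|g_j\|^2>F$. This does not affect a stuck run up to time $n$. Let $M_t=\eta\sum_{j<t}(S_j-I)g_j$. Then
$$\|M_t\|^2=\sum_{j<t}2\eta M_j^\top(S_j-I)g_j+\sum_{j<t}\eta^2\|(S_j-I)g_j\|^2 .$$

Lemma 2 with $p_j=\eta g_j$, $q_j=g_j$, $\lambda=m/(4F)$ and $s=20\iota$ gives $\sum_j\eta g_j^\top S_jg_j\le C\iota F$. By (8), the second sum is then at most $Ca\iota F/\bar L\le F/2$.

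For the first sum, apply Lemma 2 with $p_j=2\eta M_j\mathbf 1\{\|M_j\|^2\le F\}$, $q_j=g_j$, $\lambda=80\iota/F$ and $s=20\iota$. Its hypothesis holds because
$$\lambda\|p_j\|\|q_j\|\le160\,\iota\sqrt\eta\le160\,a\sqrt m .$$
The resulting bound is $640\,\iota\eta F/m+F/4\le F/2$.

By induction, $\|M_t\|^2\le F$ for all $t\le n+1$. Finally, $x_t-\bar x_t=-M_t+\sum_{j<t}e_j$, and the last sum has norm at most $\sqrt F$. ∎

### E.4 Coupled runs separate

**Lemma 8.** *Let $W,W'$ be symmetric matrices.*

*(i) $\|\arctan W-\arctan W'\|\le\|W-W'\|$.*

*(ii) Suppose $\|W\|\le\bar L$, $\|E\|\le1$, $\|x\|=1$ and $\theta\in[0,\pi/4]$. Put $V=\arctan W-\theta I$ and $q=(W+E)x$. Then*
$$x^\top Vq\ge\tan\theta\cdot x^\top Vx+\frac{\|q\|^2}{40\bar L}-\frac1{5\bar L}-\frac{\|E\|^2}2 .$$

*Proof.* For (i), write $\arctan\lambda=\int_1^\infty\operatorname{Re}(\lambda+\mathrm is)^{-1}\,ds$. The resolvent identity gives $\|(W+\mathrm is)^{-1}-(W'+\mathrm is)^{-1}\|\le\|W-W'\|/s^2$. Integrate over $s$.

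For (ii), let $\omega=\tan\theta\in[0,1]$. The numbers $\arctan\lambda-\theta$ and $\lambda-\omega$ have the same sign. For $|\lambda|\le\bar L$,
$$|\lambda-\omega|\ge|\arctan\lambda-\theta|\ge\tfrac15\min\{1,|\lambda-\omega|\}\ge\frac{|\lambda-\omega|}{10\bar L}.$$
So $D=x^\top V(W-\omega I)x$ satisfies $D\ge\|Vx\|^2$ and $D\ge\|(W-\omega I)x\|^2/(10\bar L)$. The first inequality gives
$$x^\top Vq=\omega\,x^\top Vx+D+x^\top VEx\ge\omega\,x^\top Vx+\frac D2-\frac{\|E\|^2}2 .$$
The second gives $\|q\|^2\le20\bar LD+8$. Combine the two. ∎

**Lemma 9.** *Let $\mathbf e$ be a unit eigenvector of $\nabla^2f(x_0)$ with eigenvalue at most $-1/2$. Consider two runs $x_t,x_t'$ of Algorithm 1 from $x_0$. They are coupled arbitrarily at step $0$ and share the same fresh directions afterwards. The following event has probability at most $P^{-10}$: both runs are stuck, and $\eta(S_0-S_0')g_0$ is a multiple of $\mathbf e$ of norm at least $P^{-40}$.*

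*Proof.* Assume this event, and the conclusion of Lemma 7 for both runs. Define
$$\hat x_t=x_t-x_t',\qquad q_t=g_t'-g_t,\qquad W_t=-\int_0^1\nabla^2f\big(s\bar x_t+(1-s)\bar x_t'\big)\,ds .$$
Then $\|q_t\|\le L\|\hat x_t\|$. By Lemma 7, $q_t=(W_t+E_t)\hat x_t$ with $\|E_t\|\le2\sqrt F$. By (8) and (9),
$$\|\hat x_{t+1}-\hat x_t-\eta S_tq_t\|\le2\eta P^{-50}\quad(1\le t\le n),\qquad\sum_{t=0}^n\|W_{t+1}-W_t\|\le Ca. \tag{10}$$

Let $U_t=\arctan W_t$ and $R_t=\hat x_t^\top U_t\hat x_t/\|\hat x_t\|^2$. We have $\mathbf e^\top U_0\mathbf e\ge\arctan\frac12>0.46$. Also, $\hat x_1$ is within $2P^{-50}$ of a multiple of $\mathbf e$ of norm at least $P^{-40}$. By Lemma 8(i),
$$R_1\ge0.45,\qquad\|\hat x_1\|\ge P^{-40}/2 .$$

**Two potentials.** Let $\Psi_t$ denote either
$$\Psi_t^{(1)}=R_t\qquad\text{or}\qquad\Psi_t^{(2)}=\log\|\hat x_t\|^2+\log(R_t-0.2).$$
Call a time $t\in[1,n]$ *admissible* if $R_t\ge0.35$ and $\|\hat x_t\|\ge P^{-41}$. For the first potential we also require $R_t\le0.45$.

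The gradient of $\Psi_t$ with respect to $\hat x_t$ is
$$p_t=\gamma_t\frac{(U_t-\theta_tI)\hat x_t}{\|\hat x_t\|^2},\qquad(\gamma_t,\theta_t)=(2,R_t)\ \text{ or }\ \Big(\frac2{R_t-0.2},\,0.2\Big),$$
respectively. At admissible times, $1\le\gamma_t\le14$ and $\theta_t\in[0,\pi/4]$. Put $k_t=\|q_t\|^2/(\bar L\|\hat x_t\|^2)$. Lemma 8(ii) gives
$$p_t^\top q_t\ge\nu+\frac{k_t}{40}-\frac{Ca}\iota, \tag{11}$$
where $\nu=0$ for the first potential and $\nu=0.4<2\tan0.2$ for the second.

**One step.** At an admissible time, $\|\hat x_{t+1}-\hat x_t\|\le Ca\|\hat x_t\|$ and $\|U_{t+1}-U_t\|\le Ca$. So the Rayleigh quotient changes by at most $0.01$ along the step. In this range, each potential is $C$-Lipschitz in $U$, and its Hessian in $\hat x$ has norm at most $C/\|\hat x_t\|^2$.

By Taylor's theorem, (10), and $\eta^2\|S_tq_t\|^2\le(80a/\bar L)\,\eta q_t^\top S_tq_t$,
$$\Psi_{t+1}-\Psi_t\ge\eta\,\tilde p_t^\top S_tq_t-C\|W_{t+1}-W_t\|-C\eta P^{-9},\qquad\tilde p_t:=p_t-\frac{C_3a\,q_t}{\bar L\|\hat x_t\|^2}, \tag{12}$$
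for an absolute constant $C_3$. Note that $\|\tilde p_t\|\le C/\|\hat x_t\|$ and $\tilde p_t^\top q_t=p_t^\top q_t-C_3ak_t$.

**Many steps.** Set $\tilde p_t=0$ at times that are not admissible. Then $\tilde p_t$ is $\mathcal F_t$-measurable, and $\|\tilde p_t\|\|q_t\|\le CL$ on every sample path. Apply Lemma 2 to $(-\eta\tilde p_t,q_t)$ with $\lambda=2000\iota$ and $s=20\iota$, for both potentials and every starting time $t_1\in[1,n]$. Its hypothesis holds because $\iota\eta\bar L\le am$. Outside an event of probability $2nP^{-20}$, for all $t_1\le t_2$,
$$\sum_{t_1\le t<t_2}\eta\,\tilde p_t^\top(S_t-I)q_t\ge-Ca\sum_{t_1\le t<t_2}\eta k_t-0.01 .$$

For small $a$, the term $k_t/40$ in (11) absorbs both multiples of $ak_t$. The remaining errors in (11) and (12) sum to at most $Ca+C\iota P^{-9}\le0.01$. Hence, whenever all times in $[t_1,t_2)$ are admissible,
$$\Psi_{t_2}-\Psi_{t_1}\ge\nu\eta(t_2-t_1)-0.02. \tag{13}$$

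**Induction.** We claim that for $1\le t\le n+1$,
$$R_t\ge0.35,\qquad\|\hat x_t\|\ge P^{-41}e^{0.2\eta(t-1)} .$$
Suppose this holds before time $t$. If $R_t<0.45$, let $t_1-1$ be the last earlier time with $R\ge0.45$. Then $R_{t_1}\ge0.44$, and (13) for the first potential gives $R_t\ge0.42$.

Next, $R_t-0.2\le1.4$ and $R_1-0.2\ge0.25$. So (13) for the second potential on $[1,t)$ gives
$$1.4\,\|\hat x_t\|^2\ge0.25\,\|\hat x_1\|^2e^{0.4\eta(t-1)-0.02},$$
which proves the claim.

Since $\eta n\ge210\iota$, we obtain $\|\hat x_{n+1}\|\ge P$. But (9) and Lemma 7 give $\|\hat x_{n+1}\|\le Ca$, a contradiction. The excluded events have total probability at most $(2n+4)P^{-20}\le P^{-10}$. ∎

**Proposition 2.** *If $\|g_0\|\ge P^{-2}$ and $\lambda_{\min}(\nabla^2f(x_0))\le-1/2$, then a run from $x_0$ is stuck with probability at most $2P^{-3}$.*

*Proof.* Let $\mathbf e$ be a corresponding unit eigenvector and let $J=\lceil P^3\rceil$. We build runs indexed by $j=0,\dots,J-1$ that share all directions except $Z_{0,1}$. Let $Z^{(j)}$ be that direction in run $j$, and put $G^{(j)}=\frac\eta mZ^{(j)}Z^{(j)\top}g_0$.

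Dividing the vector $jP^{-40}\mathbf e$ by $\eta\|g_0\|/m$ gives a vector of norm at most $P^{-32}$. By Lemma 3, translation by $jP^{-40}\mathbf e$ therefore changes the law of $G^{(0)}$ by at most $P^{-7}$ in total variation.

Couple each $G^{(j)}$ maximally with $G^{(0)}+jP^{-40}\mathbf e$, and draw $Z^{(j)}$ from its conditional law given $G^{(j)}$. Each run then has the law of Algorithm 1. With probability at least $1-JP^{-7}$, the identity $G^{(j)}=G^{(0)}+jP^{-40}\mathbf e$ holds for every $j$.

By Lemma 9, the probability that two or more runs are stuck is at most $JP^{-7}+\binom J2P^{-10}\le P^{-3}$. So the expected fraction of stuck runs is at most $1/J+P^{-3}$. This expectation equals the probability that one run is stuck. ∎

## F Proving the main results

**Proof of Theorem 1.** Use the units of Appendix D and take $B=L\Delta/(8C_*v^2)$. Since $L\Delta$ is large and $\Lambda\ge(L\Delta)^2$, we have $1\le B\le\Lambda$ and $\tau=\ell/(4v)\le\Lambda$. Work on the event of Proposition 1, and suppose that $t^*\le Bd/m$ has $\|g_{t^*}\|<\epsilon\le1$.

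In case (a), Lemma 5 gives $\lambda_{\min}(\nabla^2f(x_{t^*}))<-1$. So $x_{t^*}$ is not an $\epsilon$-second order stationary point.

In case (b), $f$ is convex and $\sup\|\nabla h\|=1$. Proposition 1(ii) gives $s_{t^*}\le\ell/4+1\le\ell$. Hence $\partial_sf(x_{t^*})=-1$, a contradiction.

Finally, $Bd/m$ is an absolute constant times $\kappa Kd/(mv^2)$. In the original units, $\kappa K=L\Delta/\epsilon^2$. Moreover $1/v=\log(d/m)/150$ in case (a), and $v=1$ in case (b). ∎

**Proof of Theorem 2.** Use the units of Appendix E. Call a time $t$ *active* if $\|g_t\|\ge P^{-2}$. Time $0$ is active.

Apply Proposition 2 conditionally at each time, together with Lemma 6. With probability at least $1-P^{-10}-2TP^{-3}\ge1-\delta$, the conclusion of Lemma 6 holds, and
$$\sum_{j=t_0}^{t_0+n}\eta\|g_j\|^2>F\quad\text{for every active }t_0<T\text{ with }\lambda_{\min}(\nabla^2f(x_{t_0}))\le-\tfrac12. \tag{14}$$

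Let $t<T$ satisfy $\lambda_{\min}(\nabla^2f(x_t))\le-1$. We claim that $\sum_{j=t}^{t+n}\eta\|g_j\|^2\ge F/2$. If $t$ is active, this follows from (14).

Otherwise, let $t_0<t$ be the last active time. By (8),
$$P^{-2}>\|g_{t_0+1}\|\ge(1-80a)\|g_{t_0}\|-LP^{-50},$$
so $\|g_j\|\le2P^{-2}$ for all $j\in[t_0,t]$. Then (8) gives $\|x_t-x_{t_0}\|\le3TP^{-2}\le1/2$, so (14) applies at $t_0$. The times in $[t_0,t)$ contribute at most $4TP^{-4}\le F/2$ to that sum, which proves the claim.

Each index lies in at most $n+1$ of the windows $[t,t+n]$. By Lemma 6, the number of such times $t$ is at most $20(n+1)\Delta/F\le C\Delta\iota^2/(a^2\eta)$. Also by Lemma 6, at most $10\Delta/(\eta\epsilon^2)$ times have $\|g_t\|\ge\epsilon$. Adding the two counts and restoring the units gives the theorem. ∎

**Proof of Corollary 1.** The lower bound is Theorem 1(a), since $\log(d/m)\ge\frac12\log d$.

For the upper bound, rescale so that $\rho=\epsilon=\psi=1$. Then $L=\kappa$, $\Delta=K$ and $d\ge(L\Delta)^{100}$. We may assume that $x_0$ is not already $\epsilon$-second order stationary. Take the first step $x_1=x_0+d^{-2}Z$ with $Z\sim N(0,I)$. With probability at least $0.99$ we have $\|Z\|^2\le2d$, and then $f(x_1)-\inf f\le2\Delta$.

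If $\|g_0\|\ge1$, this also gives $\|g_1\|\ge1/2$. Otherwise $\nabla^2f(x_0)$ has a unit eigenvector $\mathbf e$ with eigenvalue $\lambda\le-1$. Then $\langle\mathbf e,g_1\rangle$ is within $d^{-3}$ of $\langle\mathbf e,g_0\rangle+\lambda d^{-2}\langle\mathbf e,Z\rangle$. This Gaussian variable has absolute value below $2d^{-3}$ with probability at most $2/d$. In both cases, with probability at least $0.9$, the gap is at most $2\Delta$ and $\|g_1\|\ge d^{-3}$.

Now apply Theorem 2 from $x_1$, with $P=d^4$, $T=d^2$ and $\delta=0.1$. The radius is within the range of Theorem 1(a), and $\iota=4\log d\le4L$. The number of iterates that fail to be $\epsilon$-second order stationary is at most $C(d/m)L\Delta\log^2d<T$. So, with probability at least $0.8$, such a point is visited within $O(dL\Delta\log^2d)$ evaluations. Restoring the units completes the proof. ∎
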